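# Performance Limits of Orthogonal Matching Pursuit under Column Wiggling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations of Orthogonal Matching Pursuit (OMP) the strong coherence property can certify when the support is uniformly random and the nonzero values are fixed. Take any sequence of $n\times p$ matrices with unit-norm columns, coherence $\mu\le n^{-1/2+o(1)}$, squared spectral norm $O(p/n)$, and polynomially growing redundancy $p/n$. For each $0<\theta\le 1/100$, the column signs can be flipped so that the strong coherence property holds and yet OMP fails. On a two-level signal of sparsity $n^{1-\theta}$, it selects a wrong column within $n^{1/2+2\theta}$ iterations with probability tending to one. If the matrices are also real and asymptotically tight, multiplying the columns by eighth roots of unity produces failure at sparsity $n^{1/2+o(1)}$. Both results hold without noise and at any signal-to-noise ratio of at least one. Conversely, under the usual sparsity and noise conditions, with constants depending on $\epsilon$, the first $(1-\epsilon)/\mu$ selections are correct with high probability. Rephased real Kerdock frames show that the constant $1$ is optimal. The examples disprove the near-linear recovery guarantees stated by Chi and Calderbank.

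## I. Introduction

Orthogonal Matching Pursuit estimates the support of a $k$-sparse vector $\beta\in\mathbb C^p$ from $y=X\beta+\eta$ by selecting one column of $X\in\mathbb C^{n\times p}$ at a time. In the absence of noise it recovers every such vector when the worst-case coherence satisfies $\mu<1/(2k-1)$ [2]. This condition is sharp [3] and has a noisy counterpart [4], but for redundant matrices it confines $k$ to $O(\sqrt n)$. A Gaussian matrix drawn independently of the signal allows $k$ of order $n/\log p$ [5]. One would like a checkable property of a given matrix that does the same for most supports.

For one-step thresholding of signals with comparable nonzero entries, such a property is known. The strong coherence property of Bajwa, Calderbank and Jafarpour [6] supplements $\mu$ with an average coherence $\nu$. The condition on $\nu$ can be arranged by *wiggling*, that is, by multiplying the columns by signs or phases [7]. Chi and Calderbank [1] stated that the same property lets OMP recover a random support of nearly linear size, whatever the power profile of the signal.

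We show that this statement fails, and that no choice of a nearly optimal frame avoids the failure. Our results concern frames with $\mu\le n^{-1/2+o(1)}$, squared norm $O(p/n)$, and polynomially growing redundancy.

- *Every* such frame has a sign pattern with the strong coherence property for which OMP fails on almost all placements of a two-level signal of sparsity $n^{0.99}$ (Theorem 1).
- *Every* such frame that is real and asymptotically tight has a phase pattern for which this happens at sparsity $n^{1/2+o(1)}$ (Theorem 2).

We also prove the guarantee that does hold. Under sparsity and noise conditions of the form used in [1], the first $(1-\epsilon)/\mu$ selections are correct with high probability (Theorem 3). For rephased real Kerdock frames, an error can occur by selection $(1+\epsilon)/\mu$ (Corollary 4).

The failure arises as follows. The weak entries of the signal interfere with the strong entries, and this interference decides the order in which OMP selects the strong ones. A wiggling can make that order favor columns whose inner products with one fixed column share a sign. Small average coherence makes these inner products cancel over the whole support, but it does not make them cancel over the selected part.

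Section II fixes the model. Section III states the results and compares them with earlier work. Section IV collects probabilistic estimates, Section V gives the proofs, and Section VI concludes.

## II. Coherence Parameters and Wiggling

All measurement matrices have unit-norm columns. For $X=[x_1,\dots,x_p]$, put $E=X^HX-I$ and $R=\operatorname{Re}E$, and define
$$
\mu=\max_{i,l}|E_{il}|,\qquad \nu=\frac1{p-1}\max_i\Big|\sum_lE_{il}\Big|,\qquad \bar\mu=\frac1{p-1}\max_i\sum_l|E_{il}|.
$$
The *strong coherence property* is the pair of inequalities $\mu\le1/(240\log p)$ and $\nu\le\mu/\sqrt n$.

A *wiggling* of $\Phi$ is a matrix $X=\Phi D$ with $D$ diagonal and unitary. It preserves $\mu$, $\bar\mu$, and the singular values of every column submatrix.

**Definition 1.** A sequence of $n\times p$ matrices $\Phi$, with $n\to\infty$, is *admissible* if, for some constants $c_0,L>0$,
$$
n^{1+c_0}\le p\le n^L,\qquad \|\Phi\|_2^2\le Lp/n,\qquad \mu\le n^{-1/2+o(1)}.
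$$

Alltop Gabor frames, Kerdock frames, and Delsarte–Goethals frames of fixed order are admissible. For $p$ in the stated range, so are equiangular tight frames and, with high probability, normalized Gaussian matrices [6], [7].

For admissible matrices the Welch bound gives $\mu\ge(1-o(1))n^{-1/2}$. We will also use the elementary bounds $\|R\|_2\le\|E\|_2\le\|X\|_2^2$ and $\sum_l|E_{il}|^2\le\|X\|_2^2$.

The signal model is that of [1]. Nonzero values $z_1,\dots,z_k$ are fixed, $\pi$ is a uniformly random permutation of $\{1,\dots,p\}$, and $\beta_{\pi_a}=z_a$ for $a\le k$. The other entries vanish. We write $S$ for the support and $|\beta|_{(t)}$ for the $t$th largest magnitude. The noise $\eta\sim\mathcal{CN}(0,\sigma^2I)$ is independent of $\pi$, and $\mathsf{SNR}=\|\beta\|_2^2/(n\sigma^2)$. The case $\sigma=0$ is allowed.

**Definition 2.** A *$(k,m,b)$-signal* has $m$ values equal to $1$ and $k-m$ values equal to $b$. Their locations are denoted by $S_1$ and $S_2$, respectively.

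Let $P_T$ be the orthogonal projection onto the span of the columns indexed by $T$. OMP starts from $T_0=\emptyset$. Given the residual $r_{t-1}=y-P_{T_{t-1}}y$, it forms $T_t$ by adding a new index that maximizes $|x_i^Hr_{t-1}|$. Ties are broken arbitrarily. We use the standard energy inequality
$$
\|P_{T_t}y\|_2^2-\|P_{T_{t-1}}y\|_2^2\ge\|X^Hr_{t-1}\|_\infty^2. \tag{1}
$$

Subscripts by sets denote restrictions, extended by zero when needed. The letter $c$ denotes positive constants, and $O_P$ denotes a bound in probability. In asymptotic statements, $n$ is assumed to be large.

## III. Performance Limits of OMP

### A. Limits for Support Recovery

The first theorem uses only sign flips, and applies to both real and complex matrices.

**Theorem 1.** *Let $\Phi$ be admissible and fix $0<\theta\le1/100$. Let $\beta$ be the $(k,m,b)$-signal with*
$$
k=\lceil n^{1-\theta}\rceil,\qquad m=\lfloor n^{1/2+2\theta}\rfloor,\qquad b=n^{-10\theta},
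$$
*and let the noise level satisfy $\mathsf{SNR}\ge1$. There are signs $s\in\{\pm1\}^p$, depending only on $\Phi$, $\theta$ and $\sigma$, such that $X=\Phi\operatorname{diag}(s)$ has the strong coherence property and, with probability tending to one, OMP selects an index outside $S$ within its first $m$ iterations.*

For real frames, complex phases cause failure at much smaller sparsity.

**Theorem 2.** *Let $\Phi$ be real and admissible, with $\|\frac np\Phi\Phi^T-I\|_2\to0$. There is a wiggling $X=\Phi D$ by eighth roots of unity that has the strong coherence property and satisfies the following.*

*For every $\epsilon\in(0,1)$ there is $\kappa=\kappa(\epsilon)\in(0,1)$ such that, whenever $\beta$ is a $(k,m,1/2)$-signal with*
$$
\kappa m\ge\frac{1+\epsilon}{\bar\mu},\qquad m(\mu/\bar\mu)^{12}=o(k),\qquad k\le n^{1-c},\qquad \mathsf{SNR}\ge1,
$$
*OMP selects an index outside $S$ within its first $\kappa m$ iterations with probability tending to one.*

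In this theorem each row of $E$ has squared norm $(1+o(1))p/n$, so
$$
\bar\mu\ge\frac{1-o(1)}{n\mu}. \tag{2}
$$
Thus $k=n^{1/2+o(1)}$ is always allowed. If $\mu=O(n^{-1/2})$, then $k/\sqrt n$ may tend to infinity arbitrarily slowly.

### B. A Matching Guarantee for Partial Support Recovery

The next theorem is nonasymptotic and allows arbitrary complex values.

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Let $\epsilon\in(0,1)$, $p\ge3$, $\nu\le\mu/\sqrt n$ and $k'\le k$. Suppose that*
$$
k\le c_1\epsilon^4\min\Big\{\frac p{\|X\|_2^2\log p},\frac1{\mu^2\log p}\Big\},\qquad |\beta|_{(k')}\ge\frac{150\,\sigma\sqrt{\log p}}{\epsilon^2}. \tag{3}
$$
*If $\min\{k',k/2\}\le(1-\epsilon)/\mu$, then the first $k'$ indices selected by OMP lie in $S$ with probability at least $1-7/p$.*

Taking $k'=k$ gives exact support recovery for $k\le2(1-\epsilon)/\mu$ under (3). For partial recovery at larger sparsity, the leading constant is optimal.

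**Corollary 4.** *Let $\Phi$ be a sequence of real Kerdock frames, or of real equiangular tight frames with $p\ge n^{1+c_0}$, and let $X$ be its wiggling from Theorem 2. Fix $\epsilon\in(0,1)$, and suppose that $k/\sqrt n\to\infty$ and $k\le n^{1-c}$.*

1. *For any values that satisfy the noise condition in (3) with $k'=\lfloor(1-\epsilon)/\mu\rfloor$, the first $k'$ selections are correct with probability tending to one.*
2. *There are values in $\{1,1/2\}$ such that, at any $\mathsf{SNR}\ge1$, one of the first $(1+\epsilon)/\mu$ selections is wrong with probability tending to one.*

Here a real Kerdock frame is a union of $n/2$ mutually unbiased bases of $\mathbb R^n$, with $n$ a power of $4$ [15]. Real equiangular tight frames with $n=q^2-q+1$ and $p=q^3+1$ exist for every odd prime power $q$ [16].

### C. Consequences for Signal Reconstruction

**Corollary 5.** *In the setting of Theorem 1 or Theorem 2, the following hold with probability tending to one.*

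1. *The output of OMP differs from $S$, whatever stopping rule is used.*
2. *Every estimate $\hat\beta$ supported on $T_k$ satisfies $\|\hat\beta-\beta\|_2\ge b$, even if $\sigma=0$.*
3. *The $k$ largest entries of $X^Hy$ in magnitude are exactly those indexed by $S$.*

### D. Comparison with Other Results

Our examples have the strong coherence property, $k\le n^{1-c}$, and $\sigma\sqrt{\log p}=o(b)$. They therefore satisfy the hypotheses of Theorems 1 and 2 and Corollaries 3 and 4 of [1], and contradict their conclusions. For sufficiently small $\sigma$, they also contradict the $k$-iteration part of Theorem 6 there.

The argument in [1] applies the statistical orthogonality condition of [6] to the coefficients that OMP has not yet selected. That condition concerns a vector fixed independently of the permutation, whereas the unselected set depends on the permutation.

The closest positive result is due to Schnass [8], who describes this adaptivity problem and controls it through coefficient decay. With random signs and geometric decay of ratio $\alpha$, her sufficient condition is $k\mu^2\log p\lesssim1-\alpha$. Theorem 3 also concentrates only the sums indexed by magnitude level sets. It assumes neither decay nor random signs.

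The earlier lower bounds that we know of, including [3], [9]–[11], construct a matrix together with an unfavorable signal on a chosen support. In Theorems 1 and 2 the frame is prescribed up to column phases, and almost every placement of the signal fails.

In particular, Theorem 2 applies to normalized real Gaussian matrices, whose restricted isometry constants are unchanged by wiggling. So a restricted isometry property of order $cn/\log p$, added to the strong coherence property, does not raise the exponent $1/2$. This is consistent with [5], because $D$ depends on $\Phi$.

## IV. Preparations for Proof

### A. Sums over a Random Support

The following martingale estimate is of the kind used in [6].

**Lemma 1.** *For fixed $z\in\mathbb C^l$ and $e\in\mathbb C^p$, with probability at least $1-4p^{-3}$,*
$$
\Big|\sum_{a\le l}z_ae_{\pi_a}-\frac1p\sum_az_a\sum_ie_i\Big|\le14\|z\|_\infty\|e\|_\infty\sqrt{l\log p}.
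$$

*Proof.* Given $\pi_1,\dots,\pi_a$, the conditional mean of the first sum depends on $\pi_a$ only through
$$
e_{\pi_a}\Big(z_a-\frac1{p-a}\sum_{a'>a}z_{a'}\Big).
$$
The Doob martingale therefore has increments bounded by $4\|z\|_\infty\|e\|_\infty$. Apply Azuma's inequality to its real and imaginary parts. ∎

Suppose that $\nu\le\mu/\sqrt n$, and let $J\subseteq S$ be the set of locations of a fixed collection of $l\le n$ values. Applying Lemma 1 to each row of $E$, and using $l\nu\le\mu\sqrt l$, gives
$$
\|E\beta_J\|_\infty\le15\mu\sqrt{l\log p}\,\|\beta_J\|_\infty \tag{4}
$$
with probability at least $1-4p^{-2}$. A union bound also gives, with probability at least $1-1/p$,
$$
\|X^H\eta\|_\infty\le\sigma\sqrt{2\log p}. \tag{5}
$$

### B. Norms of Random Submatrices

**Proposition 2** ([12], [13]; in this form, [1, Prop. 2]). *If $k\le p/(4\|X\|_2^2)$ and $q=2\log p$, then*
$$
(\mathbb E\|E_{SS}\|_2^q)^{1/q}\le2^{1/q}\Big(30\mu\log p+13\sqrt{2k\|X\|_2^2\log p/p}\Big).
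$$

Use Markov's inequality when $k\ge\log p$, and the bound $\|E_{SS}\|_2\le k\mu$ otherwise. With probability at least $1-2p^{-2}$, we obtain
$$
\|E_{SS}\|_2\le132\sqrt{k\log p}\,\max\{\mu,\|X\|_2/\sqrt p\}. \tag{6}
$$

The cut norm of a matrix is $\|M\|_C=\max_{U,V}|\sum_{i\in U,l\in V}M_{il}|$.

**Proposition 3** (Rudelson and Vershynin [14, Thm. 1.5]). *Let $M$ be a real symmetric $p\times p$ matrix with zero diagonal and columns $M_i$. If $J$ contains each index independently with probability $m/p$, then*
$$
\mathbb E\|M_{JJ}\|_C=O\Big((m/p)^2\|M\|_C+(m/p)^{3/2}\sum_i\|M_i\|_2\Big).
$$

The same bound holds for a uniform $m$-subset, because $\Pr(|J|\ge m)\ge1/2$ and the cut norm is monotone under inclusion.

### C. Interference in a Two-Level Signal

In this subsection and in Section V-A, $X$ is admissible with $\nu\le\mu/\sqrt n$. The signal is a $(k,m,b)$-signal with $0<b\le1/2$, $1/\mu\le m\le k\le n^{1-c}$ and $\mathsf{SNR}\ge1$. Put
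$$
K=k-m,\qquad \tau=b\sqrt{k/n}.
$$
We assume that a sequence $\rho\to0$ satisfies
$$
\frac kp=O(\rho),\qquad \sqrt{\frac mn}=O(\rho^6\tau),\qquad \tau^2+\frac{\min\{k,m^{3/2}\}}n\le n^{-c}\rho^6\tau. \tag{7}
$$
Set $\delta=\rho^3\sqrt\tau$. These assumptions imply
$$
m\ge n^{1/2-o(1)},\quad \rho\ge n^{-1/24-o(1)},\quad m=o(b^2k),\quad \sigma^2\le(1+o(1))\tau^2,\quad \delta\le\rho^6.
$$

Write $X^Hy=\beta+h$, where $h=E\beta+X^H\eta$. Define the *score* of column $i$ by
$$
Z_i=\frac1\tau\Big(b\sum_{l\in S_2}R_{il}+\operatorname{Re}x_i^H\eta\Big).
$$
Thus $\operatorname{Re}h_i=\tau Z_i+\sum_{l\in S_1}R_{il}$. We compare $Z_i$ with a Gaussian variable of mean and variance
$$
a_i=\frac{bK}{\tau p}\sum_lR_{il},\qquad v_i=\frac{b^2K}{\tau^2p}\Big(1-\frac Kp\Big)\sum_lR_{il}^2+\frac{\sigma^2}{2\tau^2}. \tag{8}
$$
Uniformly in $i$, we have $|a_i|\le\mu\sqrt k=o(1)$ and $v_i=O(1)$.

**Lemma 4.** *With probability tending to one, $\|E_{SS}\|_2\le1/2$, $\|h\|_\infty\le n^{o(1)}\tau$, and*
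$$
\max\{\|h\|_\infty,\ b\|E_{SS}\|_2,\ \|E_{WS_1}\|_2\}\le\delta
$$
*for all $W\subseteq S$ with $|W|\le m$. Moreover,*
$$
\|R_{S_1S_1}\|_C=O_P(\delta^2m),\qquad \sum_{i\in S_1}Z_i^2=O_P(m).
$$

*Proof.* Apply (4) to $S_1$ and $S_2$, and use (5) and (6). This gives $\|h\|_\infty\le n^{o(1)}\tau$ and $\|E_{SS}\|_2^2\le n^{o(1)}k/n$.

By Lemma 1, with probability at least $1-4/p$, every sum $\sum_{l\in S_1}E_{il}E_{li'}$ is within $14\mu^2\sqrt{m\log p}$ of $\frac mp(E^2)_{ii'}$. Since $E^2\preceq\|X\|_2^2X^HX+I$ and $\|E_{SS}\|_2\le1/2$, we have $\|(E^2)_{WW}\|_2=O(p/n)$ for every $W\subseteq S$. Hence, for $|W|\le m$,
$$
\|E_{WS_1}\|_2^2\le O(m/n)+14m\mu^2\sqrt{m\log p}\le n^{o(1)}m^{3/2}/n.
$$
Also $\|E_{WS_1}\|_2\le\|E_{SS}\|_2$. The three bounds by $\delta$ now follow from (7).

We have $\|R\|_C\le p\|R\|_2=O(p^2/n)$, and the columns of $R$ have norm $O(\sqrt{p/n})$. Proposition 3 and (7) give
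$$
\mathbb E\|R_{S_1S_1}\|_C=O(m^2/n+m^{3/2}/\sqrt n)=O(\delta^2m).
$$

Finally, $Z_i$ has mean $a_i$ and variance $O(1)$. Given $S_2$ and $\eta$, the set $S_1$ is uniform in the complement of $S_2$. Therefore $\mathbb E\sum_{i\in S_1}Z_i^2\le\frac m{p-K}\sum_i\mathbb EZ_i^2=O(m)$. ∎

For a deterministic threshold $u\ge1$, put $q_i=\Pr(\mathcal N(a_i,v_i)>u)$.

**Lemma 5.** *For deterministic weights $w_i\in[-1,1]$ and $u'\in\{u-\rho,u,u+\rho\}$,*
$$
\frac1m\sum_{i\in S_1}w_i\mathbf 1\{Z_i>u'\}=\frac1p\sum_iw_iq_i+O_P(\rho).
$$

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\|\chi^{(l)}\|_\infty=O(\rho^{-l})$ for $l\le3$, and put $H(Z)=\frac1p\sum_iw_i\chi(Z_i)$. Conditioning on $S_2$ and $\eta$ and applying Chebyshev's inequality gives
$$
\frac1m\sum_{i\in S_1}w_i\chi(Z_i)=H(Z)+O_P(m^{-1/2}+k/p)=H(Z)+O_P(\rho).
$$

Let $S_2'$ contain each index independently with probability $K/p$. Couple it with $S_2$ by taking both sets to be initial segments of one random ordering. Their symmetric difference has mean square size at most $k$, and is uniform given $|S_2'|$. The scores $Z'$ formed from $S_2'$ thus satisfy
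$$
\mathbb E(Z_i-Z_i')^2\le\frac nk(\mu^2\sqrt k+\nu^2k)\le n^{-1/4+o(1)}.
$$
Hence $H(Z)-H(Z')=O_P(\rho^{-1}n^{-1/8+o(1)})=O_P(\rho)$.

Next use Lindeberg's method (see [17]): replace the $p$ indicators of $S_2'$, one at a time, by independent Gaussians with the same mean and variance. The result is a Gaussian vector $N$ with marginals $\mathcal N(a_i,v_i)$.

Each indicator enters each score with a coefficient of modulus at most $\mu\sqrt{n/k}$. Both the indicator and its replacement have third absolute central moment $O(k/p)$. By Taylor's formula, the replacements change $\mathbb E(H(\cdot)-\mathbb EH(N))^2$ by a total of at most
$$
O\big(k\rho^{-3}(\mu^2n/k)^{3/2}\big)\le\rho^{-3}n^{-1/4+o(1)}=O(\rho^2).
$$

The covariance of $N$ is
$$
\frac{b^2K}{\tau^2p}\Big(1-\frac Kp\Big)R^2+\frac{\sigma^2}{2\tau^2}(I+R),
$$
which has norm $O(p/n)$. Since $\|\nabla H\|_2^2=O(\rho^{-2}/p)$, the Gaussian Poincaré inequality gives $\operatorname{Var}H(N)=O(\rho^{-2}/n)=O(\rho^2)$. We have shown that
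$$
\frac1m\sum_{i\in S_1}w_i\chi(Z_i)=\frac1p\sum_iw_i\mathbb E\chi(N_i)+O_P(\rho). \tag{9}
$$

Choose functions $\chi,\chi_0$ of the above type with
$$
|\mathbf 1\{x>u'\}-\chi(x)|\le\chi_0(x)\le\mathbf 1\{|x-u|\le3\rho\}.
$$
At distance at least $1/2$ from its mean, a Gaussian density is at most $1$, whatever its variance. So $\Pr(|N_i-u|\le3\rho)=O(\rho)$, and this also holds if $v_i=0$. Apply (9) to $\chi$, and to $\chi_0$ with unit weights. ∎

## V. Proof of Main Results

### A. A Criterion for a Wrong Selection

Fix an index $j$ and define
$$
\bar q=\frac1p\sum_iq_i,\qquad \Gamma=\frac1p\sum_iR_{ji}q_i.
$$
The quantity $\Gamma$ is an average coherence in which each column is weighted by its chance of receiving a high score.

**Proposition 6.** *In the setting of Section IV-C, suppose that $\mu\rho=o(|\Gamma|)$ and $\liminf m|\Gamma|>1$. With probability tending to one, OMP selects an index outside $S$ within $(\bar q+o(1))m$ iterations.*

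*Proof.* Let $T^*=\{i\in S_1:Z_i>u\}$, $t^*=|T^*|$ and $d=\lceil\rho^4m\rceil$. Note that $\rho^4m\to\infty$.

After discarding an event of arbitrarily small fixed probability, we may assume that $j\notin S$ and that Lemmas 4 and 5 hold with $O$ in place of $O_P$. In particular,
$$
t^*=(\bar q+O(\rho))m,\qquad \sum_{i\in T^*}R_{ji}=m\Gamma+O(\mu\rho m), \tag{10}
$$
and only $O(\rho m)$ indices in $S_1$ satisfy $|Z_i-u|<\rho$. Since $\bar q\le1/2$, we have $t^*+d\le m$. Suppose, for a contradiction, that $T_{t^*+d}\subseteq S$.

*Step 1: an upper bound on the captured energy.* For $T\subseteq S$ with $|T|\le m$, the normal equations give $P_Ty=X_T(\beta_T+e)$, where
$$
e=(I+E_{TT})^{-1}(h_T-E_{TT}\beta_T).
$$
Splitting $\beta_T$ between $S_1$ and $S_2$ gives $\|E_{TT}\beta_T\|_2\le2\delta\sqrt m$. Hence $\|e\|_2\le6\delta\sqrt m$. Expanding $\|P_Ty-X_T\beta_T\|_2^2$ gives
$$
\|P_Ty\|_2^2=\|\beta_T\|_2^2+2\beta_T^T\operatorname{Re}h_T-\beta_T^TR_{TT}\beta_T+\|X_Te\|_2^2. \tag{11}
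$$
In particular,
$$
\|P_Ty\|_2^2=\|\beta_T\|_2^2+O(\delta m). \tag{12}
$$

Now take $T=T_{t^*}$ and put $\ell=|T\cap S_2|$. In (11), bound the sums of $R$ over subsets of $S_1$ by the cut norm. The terms of $2\beta_T^T\operatorname{Re}h_T-\beta_T^TR_{TT}\beta_T$ that involve $T\cap S_2$ are $O(\delta\sqrt{m\ell})$. Since $b\le1/2$,
$$
\|P_Ty\|_2^2\le t^*-\tfrac34\ell+2\tau\sum_{i\in T\cap S_1}Z_i+O(\delta^2m+\delta\sqrt{m\ell}). \tag{13}
$$

*Step 2: a lower bound.* Order the scores in $S_1$ as $Z_{(1)}\ge\dots\ge Z_{(m)}$. For $t\le t^*$, choose $U\subseteq S_1\setminus T_{t-1}$ of size $d$ with all scores at least $Z_{(t+d)}$. For $i\in U$,
$$
x_i^Hr_{t-1}=1+h_i-E_{i,T_{t-1}}(\beta_{T_{t-1}}+e),
$$
where $e$ is now the correction associated with $T_{t-1}$.

Sum the real parts over $U$. The two sums of $R$ within $S_1$, and the term containing $e$, are $O(\delta^2m)$. The term from $\beta_{T_{t-1}\cap S_2}$ is at most $\delta\sqrt{d\ell}$ in modulus. Therefore
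$$
\|X^Hr_{t-1}\|_\infty\ge1+\tau Z_{(t+d)}-O\big(\delta^2m/d+\delta\sqrt{\ell/d}\big).
$$
By Cauchy–Schwarz and Lemma 4, any $d$ scores in $S_1$ have sum $O(\sqrt{dm})=O(\rho^2m)$. Hence
$$
\sum_{t\le t^*}Z_{(t+d)}\ge\sum_{i\in T^*}Z_i-O(\rho^2m).
$$
Put $\Delta=\rho^2\tau m$, so that $\delta^2m^2/d\le\Delta$. Summing (1) over $t\le t^*$ and using $x^2\ge2x-1$, we obtain
$$
\|P_Ty\|_2^2\ge t^*+2\tau\sum_{i\in T^*}Z_i-O(\Delta+\sqrt{\ell\Delta}). \tag{14}
$$

*Step 3: OMP follows the scores.* Compare (13) with (14), and absorb $O(\sqrt{\ell\Delta})$ into $\ell/4+O(\Delta)$. This gives
$$
\frac\ell2+2\tau\Big(\sum_{T^*}Z_i-\sum_{T\cap S_1}Z_i\Big)\le O(\rho^2\tau m).
$$
Since $|T^*|-|T\cap S_1|=\ell$, the expression in parentheses equals
$$
u\ell+\sum_{i\in T^*\triangle(T\cap S_1)}|Z_i-u|.
$$
Thus $\ell=O(\rho^2\tau m)$, and only $O(\rho m)$ indices in the symmetric difference satisfy $|Z_i-u|\ge\rho$. The remaining ones were counted after (10). We conclude that $|T_{t^*}\triangle T^*|=O(\rho m)$.

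*Step 4: the contradiction.* For $t^*\le t<t^*+d$, we still have $|T_t\triangle T^*|=O(\rho m)$. By (10), together with $\delta\le\rho$ and $\mu m\ge1$,
$$
\operatorname{Re}x_j^Hr_t=\operatorname{Re}\big(h_j-E_{j,T_t}(\beta_{T_t}+e)\big)=-m\Gamma+O(\mu\rho m).
$$
This has modulus at least $1+c$. By (1), the next $d$ iterations after $t^*$ capture energy at least $(1+c)^2d$. By (12), they capture at most $d+O(\delta m)=(1+o(1))d$, a contradiction. ∎

### B. Proof of Theorem 1

Put
$$
G=\operatorname{Re}(\Phi^H\Phi),\qquad A=G-I,\qquad \hat A=\tfrac npA,\qquad \hat E=\tfrac np(\Phi^H\Phi-I).
$$
The matrix $G$ is positive semidefinite, with unit diagonal, rank at most $2n$, and norm at most $Lp/n$. Also $\|\hat A\|_2\le L$, and the rows of $\hat E$ have squared norm at most $Ln/p$.

We seek signs satisfying
$$
\|\hat Es\|_\infty\le1/2. \tag{15}
$$
By the Welch bound, (15) gives the strong coherence property for $X=\Phi\operatorname{diag}(s)$.

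*Step 1: expanding $\Gamma$.* Take $u=1$. Since $R_{il}=s_is_lA_{il}$, the variances $v_i$ in (8) do not depend on $s$. The means are
$$
a_i=\gamma s_i(\hat As)_i,\qquad \gamma=K/\sqrt{kn}=(1+o(1))n^{-\theta/2}.
$$
Let $\Psi_i(x)=\Pr(\mathcal N(x,v_i)>1)$. On $|x|\le1/2$, its first three derivatives are bounded uniformly over $v_i\ge0$. With $w_i=A_{ji}\Psi_i''(0)$, define a linear form and a cubic form on $\mathbb R^p$ by
$$
F_1(\psi)=\frac1p\sum_iA_{ji}\big(\Psi_i(0)\psi_i+\gamma\Psi_i'(0)(\hat A\psi)_i\big),\qquad
F_3(\psi)=\frac1p\sum_iw_i\psi_i(\hat A\psi)_i^2.
$$
Put $F=F_1+\frac{\gamma^2}2F_3$. For signs satisfying (15), Taylor's formula gives
$$
s_j\Gamma=F(s)+O(\mu\gamma^3). \tag{16}
$$

*Step 2: choosing $j$.* Let $\lambda_i=\frac np(A^2)_{ii}\le L$. The rank bound gives $\|G\|_F^2\ge p^2/(2n)$, so the $\lambda_i$ have average at least $1/2-o(1)$. Thus $J=\{i:\lambda_i\ge1/4\}$ has at least $p/(5L)$ elements.

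For $i\in J$ we have $1/5\le v_i\le L+1$, and hence
$$
\Psi_i''(0)=(2\pi)^{-1/2}v_i^{-3/2}e^{-1/(2v_i)}\ge c.
$$
These indices also satisfy $\sum_j|A_{ji}|\ge p/(4n\mu)$. By averaging over $j$, we can fix $j$ so that
$$
\frac1p\sum_{i\in J}|w_i|\ge\frac c{n\mu}\ge n^{-1/2-o(1)}. \tag{17}
$$

*Step 3: making the cubic form large.* Let $g\sim\mathcal N(0,G)$, and let $Y=\hat Ag$, with covariance $\Sigma$. Then $\Sigma_{ii}\le L^2$ and $\|\Sigma\|_2=O(p/n)$. Since $\mathbb Eg_i^2=1$ and $\mathbb EY_ig_i=\lambda_i$, we also have $\Sigma_{ii}\ge\lambda_i^2$. Define
$$
g_i'=\operatorname{sgn}(w_i)(Y_i^2-\Sigma_{ii}),
$$
with the convention $\operatorname{sgn}0=1$.

Because $|\mathbb Eg_i'g_l'|=2\Sigma_{il}^2$, the covariance of $g'$ has absolute row sums $2(\Sigma^2)_{ii}=O(p/n)$. Its norm is therefore $O(p/n)$.

It follows that all coordinates of $g$, $g'$, $\hat Eg$ and $\hat Eg'$ have second moment $O(1)$. They are Gaussian polynomials of degree at most two. By hypercontractivity [18], each fixed moment is $O(1)$, and the probability of exceeding $x$ in modulus is $O(e^{-cx})$.

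The row sum bound also gives $\mathbb E\,g'^TGg'=O(p+\mu p^2/n)$. Using $A^2\preceq\|G\|_2G+I$, we get
$$
\frac1p\mathbb E\|\hat Ag'\|_2^2=O(n/p+\mu).
$$
In $F_3(g+g')$, we may therefore replace $\hat A(g+g')$ by $Y$. By Cauchy–Schwarz and $|w_i|=O(\mu)$, the expected error is $O(\mu\sqrt{n/p+\mu})$. Since $\mathbb Eg_iY_i^2=0$ and $w_i\mathbb Eg_i'Y_i^2=2|w_i|\Sigma_{ii}^2$, inequality (17) yields
$$
\mathbb EF_3(g+g')=\frac2p\sum_i|w_i|\Sigma_{ii}^2+O\big(\mu\sqrt{n/p+\mu}\big)\ge n^{-1/2-o(1)}.
$$

Outside an event of probability at most $1/p$, all coordinates of $g+g'$ and $\hat E(g+g')$ have modulus at most $\frac14\log^2p$. That event contributes $O(\mu/\sqrt p)$ to the last expectation, because $\mathbb EF_3(g+g')^2=O(\mu^2)$. Some realization of $\psi=(g+g')/\log^2p$ therefore satisfies
$$
\|\psi\|_\infty\le1,\qquad \|\hat E\psi\|_\infty\le1/4,\qquad F_3(\psi)\ge n^{-1/2-o(1)}.
$$
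Now $F(\psi)-2F(\psi/2)=\frac38\gamma^2F_3(\psi)$. After halving $\psi$ if necessary, we have
$$
|F(\psi)|\ge\gamma^2n^{-1/2-o(1)}.
$$

*Step 4: rounding to signs.* Choose independent signs with $\mathbb Es_i=\psi_i$. By Hoeffding's inequality, with probability tending to one,
$$
\|\hat E(s-\psi)\|_\infty=O\big(\sqrt{n\log p/p}\big).
$$
This implies (15).

Both $F_1(s-\psi)$ and $\frac1p\sum_iw_i(s_i-\psi_i)(\hat A\psi)_i^2$ are linear in $s-\psi$, with coefficient vectors of norm $O(\mu/\sqrt p)$. Consequently
$$
F(s)-F(\psi)=O_P\big(\mu/\sqrt p+\gamma^2\mu\sqrt{n\log p/p}\big).
$$
This error and the remainder in (16) are smaller than $|F(\psi)|$ by a power of $n$. We can thus fix signs that satisfy (15) and
$$
|\Gamma|\ge n^{-1/2-\theta-o(1)}.
$$

*Step 5: applying the criterion.* Take $\rho=\max\{n^{-3\theta/2},k/p\}$. Since $k/p=O(n^{-\theta-c_0})$, we have $\mu\rho=o(|\Gamma|)$. Also $m|\Gamma|\to\infty$.

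It remains to check (7). We have $\tau\asymp n^{-10.5\theta}$, so $\rho^6\tau\ge cn^{-19.5\theta}$. On the other hand,
$$
\sqrt{m/n}\asymp n^{-1/4+\theta},\qquad \tau^2\asymp n^{-21\theta},\qquad m^{3/2}/n\asymp n^{-1/4+3\theta}.
$$
Since $22.5\,\theta<1/4$, (7) holds. Proposition 6, with $\bar q\le1/2$, completes the proof. ∎

### C. Proof of Theorem 2

Let $A=\Phi^T\Phi-I$, and let $j$ attain the maximum that defines $\bar\mu$. Asymptotic tightness gives $\sum_lA_{il}^2=(1+o(1))p/n$ uniformly in $i$.

Put $\alpha=\sqrt2-1$ and $\omega_j=1$. For $i\ne j$, independently let $\omega_i=1$ with probability $\alpha$, and let $\omega_i=e^{\pm3\pi\mathrm i/4}$ with probability $(1-\alpha)/2$ each. These variables satisfy
$$
\mathbb E\omega_i=0,\qquad \mathbb E\omega_i^2=\alpha.
$$
Set $D_{ii}=\operatorname{sgn}(A_{ji})\omega_i$ and $J=\{i:\omega_i=1\}$. By Hoeffding's inequality, a union bound and (2), there is a realization for which, uniformly in $i$,
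$$
\sum_lA_{il}D_{ll}=o(p/n),\qquad \sum_lA_{il}^2\omega_l^2=(\alpha+o(1))p/n,
$$
and for which
$$
|J|=(\alpha+o(1))p,\qquad \sum_{i\in J}|A_{ji}|=(\alpha+o(1))p\bar\mu.
$$
Fix this realization. The first estimate gives $\nu=o(1/n)$, so $X=\Phi D$ has the strong coherence property.

Because $A$ is real,
$$
R_{il}^2=\tfrac12A_{il}^2\big(1+\operatorname{Re}(\bar\omega_i^2\omega_l^2)\big).
$$
Hence, uniformly, $v_i=v_++o(1)$ on $J$ and $v_i=v_-+o(1)$ off $J$, where
$$
v_+=\tfrac12(1+\alpha+\sigma^2/\tau^2),\qquad v_-=\tfrac12(1+\sigma^2/\tau^2).
$$
Since $\sigma^2\le(1+o(1))\tau^2$, we have $v_+/v_-\ge1.2$.

Put $q_\pm=\Pr(\mathcal N(0,v_\pm)>u)$, and choose $u$ so that $\alpha q_+=\kappa/(1+\epsilon/2)$. If $\kappa$ is small enough in terms of $\epsilon$, then $u\ge1$ and the gap between the variances gives $q_-\le\epsilon q_+/10$.

We have $R_{ji}=|A_{ji}|\operatorname{Re}\omega_i$ and $(1-\alpha)/\sqrt2=\alpha$. Therefore
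$$
\bar q=\alpha(q_++\sqrt2\,q_-)+o(1),\qquad \Gamma=\alpha\bar\mu\,(q_+-q_-+o(1)).
$$
It follows that $\limsup\bar q<\kappa$, that $\Gamma\ge c\bar\mu$, and that
$$
\liminf m\Gamma\ge\frac{(1+\epsilon)(1-\epsilon/10)}{1+\epsilon/2}>1.
$$

With $c$ now denoting the constant in $k\le n^{1-c}$, take $\rho=\max\{(m/k)^{1/12},n^{-c/24}\}$. The hypothesis on $m/k$ and (2) give $\mu\rho=o(\bar\mu)$. Moreover,
$$
k/p\le\rho,\qquad \sqrt{m/n}\le2\rho^6\tau,\qquad \tau^2+k/n=5\tau^2\le n^{-c/5}\rho^6\tau.
$$
Thus (7) holds, and Proposition 6 applies. ∎

### D. Proof of Theorem 3

Put $\xi=\epsilon^2/100$. There are at most $k$ nonempty level sets $J=\{i\in S:|\beta_i|\le x\}$, and each carries a fixed collection of the values $z_a$. Condition (3) implies $k\le n$. If $c_1$ is small enough, then (4)–(6) show that, with probability at least $1-7/p$,
$$
\|E_{SS}\|_2\le\xi,\qquad \|X^H\eta\|_\infty\le\xi|\beta|_{(k')},\qquad \|E\beta_J\|_\infty\le\xi\|\beta_J\|_\infty
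$$
for all level sets $J$. We show that, on this event, OMP makes a correct selection from *every* set $T\subset S$ of size $t<k'$.

Write $y-P_Ty=Xw+\eta$, where $w=\beta$ off $T$. Let $f=X^H(Xw+\eta)$, so that $f_T=0$. Define
$$
M=\max_{i\in S\setminus T}|\beta_i|\ge|\beta|_{(k')},\qquad \lambda=\max\{\|f_S\|_\infty,M/2\},\qquad \Lambda=(1+\epsilon/2)\lambda.
$$
Let $J=\{i\in S:|\beta_i|\le\Lambda\}$ and $B=S\setminus(J\cup T)$. Put $t_0=\min\{t,k/2\}$, so that $t\le2t_0$ and $\mu t_0\le1-\epsilon$.

Decompose $\beta_{J\setminus T}=a\beta_J+\zeta_0$ as follows.

- If $t\le k/2$, take $a=1$ and $\zeta_0=-\beta_{J\cap T}$.
- Otherwise, take $a=1/2$ and $\zeta_0=\frac12(\beta_{J\setminus T}-\beta_{J\cap T})$.

In both cases $\|\zeta_0\|_1\le\Lambda t_0$ and $\|\zeta_0\|_2\le\Lambda\sqrt{t_0}$. With $\zeta=\zeta_0+w_T+\beta_B$, we have $w=a\beta_J+\zeta$. Hence
$$
f=w+E\zeta+g,\qquad g=aE\beta_J+X^H\eta,\qquad \|g\|_\infty\le4\xi\lambda. \tag{18}
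$$

Restricting (18) to $T$ gives
$$
\|w_T\|_2\le\xi\|\zeta\|_2+4\xi\lambda\sqrt{2t_0}.
$$
For $i\in B$, it gives $|(E\zeta)_i|\ge|\beta_i|-(1+4\xi)\lambda\ge\epsilon|\beta_i|/6$, and so
$$
\|\beta_B\|_2\le6\xi\|\zeta\|_2/\epsilon.
$$
Inserting these bounds in the triangle inequality for $\zeta$ yields $\|\zeta\|_2\le2\lambda\sqrt{t_0}$. Consequently
$$
\|w_T\|_1\le11\xi\lambda t_0,\qquad \|\beta_B\|_1\le\|\beta_B\|_2^2/\lambda\le2\xi\lambda t_0.
$$
Returning to (18),
$$
\|f-w\|_\infty\le\mu\|\zeta\|_1+4\xi\lambda\le\big[(1-\epsilon)(1+\epsilon/2)+17\xi\big]\lambda<\lambda.
$$

At an index attaining $M$, this gives $\|f_S\|_\infty>M-\lambda$, which rules out $\lambda=M/2$. Thus $\lambda=\|f_S\|_\infty$. Outside $S$ we have $w_i=0$, so $|f_i|<\lambda$. The next selection therefore lies in $S$, and the theorem follows by induction. ∎

### E. Proof of Corollaries 4 and 5

Both families in Corollary 4 are admissible and tight, with $\mu=(1+o(1))n^{-1/2}$ and $\bar\mu=(1-o(1))\mu$. Part 1 follows from Theorem 3. For part 2, apply Theorem 2 with $\epsilon/2$ in place of $\epsilon$ and with $m=\lceil(1+\epsilon/2)/(\kappa\bar\mu)\rceil$. Then $m=O(\sqrt n)=o(k)$ and $\kappa m\le(1+\epsilon)/\mu$. ∎

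For Corollary 5, a wrong index is selected before iteration $k$ and is never removed. A rule that stops earlier returns fewer than $k$ indices, so no stopping rule returns $S$. The set $T_k$ misses an entry of size at least $b$, which gives part 2. Finally, Lemma 4 gives $\|X^Hy-\beta\|_\infty\le n^{o(1)}b\sqrt{k/n}=o(b)$, which gives part 3. ∎

## VI. Conclusion

For random supports of size $\sqrt n\ll k\le n^{1-c}$ and arbitrary values sufficiently above the noise, the strong coherence property and a near-minimal spectral norm certify $(1-o(1))/\mu$ correct iterations of OMP. In general they certify no more than $(1+o(1))/\mu$. Since every admissible frame has an unfavorable sign pattern, no additional hypothesis that is invariant under sign flips can restore a near-linear guarantee for admissible frames.

Several questions are not settled here. We do not know the smallest sparsity at which sign flips alone force failure for every admissible frame; the exponent $0.99$ is not optimized. We have not shown that the constant $2$ for full recovery in Theorem 3 is sharp. Our examples also do not address the standard, unwiggled Gabor and Kerdock matrices, or OMP followed by extra iterations and pruning.
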